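# On Bernoulli Graphs with Informative Features: Existence Threshold and Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of graph reconstruction studied by Papa et al. (2016), the nodes carry i.i.d. features and two nodes are linked with probability $\eta(X_i,X_j)$ given the features. The graph is nevertheless assumed to be marginally Erdős–Rényi. This paper asks when such a random graph exists. Our first contribution is to determine the largest possible number of nodes, up to constant factors, for every feature distribution, every edge density $p$, and every $\eta$ that stays within constant factors of $p$ and away from $1$. The answer is the reciprocal of a squared, entropy-weighted cut norm of $\eta-p$. Our second contribution, which drives the proof, is a Hoeffding inequality for weighted $U$-statistics whose variance proxy is governed by the same quantity. Finally, we work out the threshold in examples. For noisy geometric graphs on the sphere of $\mathbb R^d$ it is $d\asymp n^2$, strictly between the known thresholds for monotone coupling and for closeness in total variation.

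## 1 Introduction

The Erdős–Rényi graph is the usual model of a network without structure, whereas link prediction presumes that the features of two nodes say something about their being connected. These two views can coexist. A finite random graph has accidental structure, such as cuts that are denser than average. Features may be correlated with this structure and still be independent of one another.

The framework of Papa et al. (2016) for *graph reconstruction*, which builds on Biau and Bleakley (2006), assumes both views at once. The features $X_1,\dots,X_n$ are i.i.d. with law $\mu$, the conditional probability of an edge is $\eta(X_i,X_j)$, and the marginal law of the graph is exactly that of a Bernoulli graph $G(n,p)$. The triple $(\mu,\eta,n)$ is treated there as arbitrary. We ask for which triples these assumptions can hold together, that is, how much independent features can say about an Erdős–Rényi graph. We are not aware of earlier work on this question.

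We obtain two main results.

**An existence threshold.** There is a simple obstruction. Suppose that $\eta$ has an unusual average between two sets $S,T$ of features. Whenever half of the features fall in $S$ and the other half in $T$, the graph tends to contain an unusual cut, and $G(n,p)$ can afford this only rarely. We prove that, up to a constant factor in $n$, *this is the only obstruction*. The constants depend neither on the feature space nor on $p$, and no smoothness or rank assumption is made.

**Concentration of weighted $U$-statistics.** For a bounded kernel evaluated along the edges of a graph of degree $\Delta$, classical bounds lose a factor $\Delta$ relative to independent pairs. We replace this factor by $(1+\sqrt{2K\Delta})^2$, where $K\le 1/2$ measures the same obstruction, and we show that the term $K\Delta$ is necessary.

Section 2 gives the setting and the related literature. The threshold is stated in Section 3 and the concentration inequality in Section 4. Section 5 treats examples and Section 6 lists what remains open. Complete proofs are in the Supplementary Material.

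## 2 Background and Preliminaries

We first make the question precise, then review the comparisons between latent and Bernoulli graphs that are already available.

### 2.1 A Probabilistic Setup for Informative Features

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$, and let $\eta:\mathcal X^2\to[0,1]$ be symmetric and measurable. For probability measures $\nu,\nu'$ and for sets $S,T$ of positive measure, write
$$\eta(\nu,\nu')=\iint\eta\,d\nu\,d\nu',\qquad \eta(S,T)=\eta(\mu_S,\mu_T),\qquad H(\nu)=\mathrm{KL}(\nu\|\mu),$$
where $\mu_S=\mu(\cdot\mid S)$. The edge density is $p=\eta(\mu,\mu)$. Exchanging edges and non-edges if necessary, we assume $0<p\le1/2$.

Let $\Gamma$ be a set of pairs of $\{1,\dots,n\}$, viewed as a graph. We call $(\mu,\eta)$ *realizable on $\Gamma$* if there are random variables such that:

- **(A1)** $X_1,\dots,X_n$ are i.i.d. with law $\mu$;
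- **(A2)** the labels $e_{ij}$, $ij\in\Gamma$, are i.i.d. with law $Ber(p)$;
- **(A3)** $\mathbb P\{e_{ij}=1\mid X_1,\dots,X_n\}=\eta(X_i,X_j)$ for all $ij\in\Gamma$.

Realizability passes to subgraphs. The *horizon* $N(\mu,\eta)\ge2$ is the supremum of the $n$ for which $(\mu,\eta)$ is realizable on the complete graph with $n$ nodes. We shall compare it with
$$\kappa=\kappa(\mu,\eta)=\sup_{S,T}\ \frac{(\eta(S,T)-p)^2}{p\left(1+\log\frac1{\mu(S)\mu(T)}\right)}.\tag{1}$$

**Remark 1** (ON CONDITIONAL INDEPENDENCE) *Papa et al. (2016) let edges sharing a node be dependent given the features. Their wording suggests one more requirement:* **(A4)** *edges without a common node are conditionally independent. Our impossibility results hold a fortiori under (A4). Our general existence result concerns (A1)–(A3). We obtain (A4) in the narrower regime of Proposition 6.*

The *latent graph* $A=(A_{ij})$ is the graph whose edges are independent with laws $Ber(\eta(X_i,X_j))$ given $X=(X_1,\dots,X_n)$. A random vector $Z$ is *$\sigma$-subgaussian* if $\mathbb E\exp\langle t,Z\rangle\le\exp(\sigma^2\|t\|_2^2/2)$ for all $t$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless parameters are displayed.

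### 2.2 Related Results on Latent and Bernoulli Graphs

For $n\ge4$, the latent graph itself is Bernoulli only if $\eta$ is constant. This follows from the four-cycle argument of quasirandomness (Chung et al., 1989): the expected product of the $A_{ij}-p$ along a four-cycle is the sum of the fourth powers of the eigenvalues of $\eta-p$. Conditional dependence between edges is therefore essential to our question.

The literature has concentrated on approximate comparisons, mostly for features on the sphere of $\mathbb R^d$. For dense geometric graphs, closeness to $G(n,p)$ in total variation has threshold $d\asymp n^3$ (Bubeck et al., 2016). Recent work treats other kernels and densities (Mao et al., 2026; Huang and Li, 2026; Du et al., 2026). With high probability, a geometric graph can also be sandwiched between two Bernoulli graphs of nearly the same density. Up to logarithms, this was proved for $d\gtrsim(np)^2$ by Liu et al. (2022) and for $d\gtrsim np$ by Bangachev and Bresler (2024).

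These results allow an exceptional event. Conditions (A2) and (A3) are identities and allow none, and the horizon turns out to be decided by exponentially rare configurations of the features. The smallness of (1) is closer in spirit to the two-source extractor property of Chor and Goldreich (1988).

## 3 Unusual Cuts Are the Only Obstruction

The following theorem determines the horizon.

**Theorem 1** (HORIZON) *Let $\delta\in(0,1/2]$ and suppose that $\delta p\le\eta\le\min\{p/\delta,\,1-\delta\}$. Then*
$$\frac{c(\delta)}{\kappa(\mu,\eta)}\ \le\ N(\mu,\eta)\ \le\ \frac{9}{\delta\,\kappa(\mu,\eta)}.$$
*The upper bound only requires $\eta\le p/\delta$.*

**Remark 2** (ON THE STATIONARY CASE) *The upper bound with $\delta=p$ applies to every kernel. Hence a fixed pair $(\mu,\eta)$ is realizable for all $n$ only if $\eta=p$ almost everywhere, in which case there is nothing to learn. The proofs of Papa et al. (2016) do not use (A2), and their stationary setting should be read without it.*

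**Remark 3** (ON THE MARGIN) *The lower bound needs some margin. If $\eta$ is $\{0,1\}$-valued, (A3) forces $e=A$, so that $N\le3$. Yet $\kappa$ can be arbitrarily small for such kernels (Proposition 8).*

We now describe the ingredients of the proof. The upper bound is the obstruction mentioned in the introduction.

**Lemma 2** (OBSTRUCTION) *If $\eta\le Lp$ and $(\mu,\eta)$ is realizable on a graph of average degree $\bar d$, then $\bar d\,\kappa\le8L$.*

The lower bound follows, after a random sparsification, from a stronger statement about dense graphs. It requires no margin.

**Theorem 3** (CORRELATED NOISE) *Let $a,\zeta\in(0,1/2]$ and $p\ge a$. Suppose that $\Gamma$ has maximum degree at most $\Delta$ and that $\Delta\kappa\le c(a,\zeta)$. Then $(X,A)$ can be coupled with i.i.d. $Ber(p)$ variables $(e_{ij})_{ij\in\Gamma}$ so that*
$$\mathbb P\{e_{ij}=1\mid X,A\}=(1-\zeta)A_{ij}+\zeta p\qquad\text{for all }ij\in\Gamma .$$

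Each edge thus behaves exactly as if it had been resampled with probability $\zeta$. Correlating these small perturbations is enough to make the graph exactly Bernoulli. By Jensen's inequality, every convex function $F$ on $\mathbb R^\Gamma$ then satisfies
$$\mathbb E\,F\big((1-\zeta)(A-p)\big)\le\mathbb E\,F(e-p).\tag{2}$$
Bounds on the moments and Laplace transforms of spectral norms, cut norms or semidefinite relaxations therefore transfer from $G(n,p)$ to the latent graph.

To prove Theorem 3 we first pass from sets to measures. Let $K=K(\mu,\eta)$ be the smallest constant such that
$$(\eta(\nu,\nu')-p)^2\le K\,\big(H(\nu)+H(\nu')\big)\quad\text{whenever }H(\nu),H(\nu')<\infty.\tag{3}$$

**Lemma 4** (ENTROPY FORM) *We have $p\kappa\le K\le Cp\kappa$.*

We then expose the nodes one at a time, as Liu et al. (2022) do on the sphere. After a preliminary smoothing, the posterior law of each unexposed feature has relative entropy $O(\Delta)$. By (3), the new edges have a small bias, except on an event much rarer than any single pattern of these edges. We subtract the bias and absorb the rare event. The result is an exactly Bernoulli graph whose conditional means are off by a vector $Z$.

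The main difficulty is to cancel $Z$ exactly. The inequality of Section 4 shows that $Z$ is subgaussian with a small constant, and the next lemma then supplies a second Bernoulli graph with the opposite error.

**Lemma 5** (CONVEX ORDER) *Let $Z\in\mathbb R^m$ be $\sigma$-subgaussian, with $\|Z\|_\infty\le\sigma$. It can be coupled with a uniform $\varepsilon\in\{-1,1\}^m$ so that $\mathbb E[\varepsilon\mid Z]=Z/(C\sigma)$.*

We claim no novelty for this lemma. It is the argument of van Handel (2025), based on Liu (2025), combined with the theorem of Bednorz and Latała (2014).

We end this section with an explicit construction that also gives (A4) when the signal is weak.

**Proposition 6** (DISJOINT EDGES) *If $\|\eta-p\|_\infty\le p/(64\sqrt{1+np})$, then (A1)–(A3) can be realized on the complete graph with $n$ nodes so that subgraphs induced by disjoint sets of nodes are mutually independent given $X$.*

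## 4 Concentration over Incomplete Sets of Pairs

The incomplete reconstruction risk of Papa et al. (2016) averages a bounded function over a subset of the pairs. Such sums obey the following inequality, in which $\eta$ may be any symmetric $[0,1]$-valued kernel with mean $p$.

**Theorem 7** (WEIGHTED $U$-STATISTICS) *If $\Gamma$ has maximum degree at most $\Delta$, then for all real weights $t_{ij}$,*
$$\log\mathbb E\exp\Big(\sum_{ij\in\Gamma}t_{ij}\big(\eta(X_i,X_j)-p\big)\Big)\le\frac{(1+\sqrt{2K\Delta})^2}{8}\sum_{ij\in\Gamma}t_{ij}^2 .$$
*Conversely, if $\Gamma$ is $\Delta$-regular with $\Delta\ge1$ and $(\eta(X_i,X_j)-p)_{ij\in\Gamma}$ is $\sigma$-subgaussian, then $\sigma^2\ge\max\{\mathrm{Var}\,\eta(X_1,X_2),\,K\Delta/8\}$.*

For kernels whose variance is bounded below, the optimal variance proxy on every $\Delta$-regular graph is therefore of order $1+K\Delta$. If $\Gamma$ has $B$ pairs, the average of the kernel over $\Gamma$ exceeds $p+u$ with probability at most
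$$\exp\left(-\frac{2Bu^2}{(1+\sqrt{2K\Delta})^2}\right).\tag{4}$$

The bounds of Hoeffding (1963) and Janson (2004) have a denominator of at least $\Delta$; see also Maurer (2022) and Ke (2026) for incomplete statistics. Pinsker's inequality gives $K\le1/2$, so the denominator in (4) never exceeds $(1+\sqrt\Delta)^2$. As $K\Delta\to0$, it tends to $1$, its value for $B$ independent observations.

As an illustration, take the complete graph, a fixed $u$, and the spherical kernel of Section 5 with $\theta=1$ and $d\ge n^2$. The exponent in (4) is of order $n^2$, whereas the inequality of Giné et al. (2000) gives at most order $n$.

The proof uses the entropy method of Marton (1986) and Bobkov and Götze (1999). It also uses the idea, from correlation rounding, that conditioning removes pairwise dependence (Raghavendra and Tan, 2012; Jain et al., 2019).

## 5 Examples

**Kernels of fixed shape.** Let $\eta=p(1+\theta w)$, where $w$ is a fixed nonconstant symmetric kernel with mean zero and $|w|\le1$, and $0<\theta\le0.9$. Then $\kappa$ is a constant multiple of $p\theta^2$, so $N\asymp1/(p\theta^2)$ with constants depending on $w$. At fixed contrast $\theta$, the Bernoulli assumption is thus confined to bounded average degree. For $\theta\le1/100$, Proposition 6 shows that the horizon keeps the same order when (A4) is imposed.

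**Geometric graphs.** High-dimensional features allow dense graphs with a strong signal.

**Proposition 8** (SPHERE) *Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $\eta(x,y)=(1+\theta\,\mathrm{sign}\langle x,y\rangle)/2$ with $0<\theta\le1$. Then $c\theta^2/\sqrt d\le\kappa\le C\theta^2/\sqrt d$. Consequently:*

1. *For $\theta\le0.9$, we have $N\asymp\sqrt d/\theta^2$.*
2. *For $\theta=1$ and $\zeta\in(0,1/2]$, inequality (2) on the complete graph holds for all convex $F$ if $d\ge C(\zeta)n^2$, and fails for some convex $F$ if $d\le cn^2$.*

With $d\ge Cn^2$, the sign of $\langle X_i,X_j\rangle$ can therefore predict each edge of an exact $G(n,1/2)$ with conditional accuracy $95\%$. In the range $n^2\ll d\ll n^3$, the comparison (2) holds although the total variation distance between the two graphs tends to $1$.

**Two communities.** Here the threshold can be identified exactly. Let $M_n=\mathbb E\max_{x\in\{\pm1\}^n}\sum_{i<j}J_{ij}x_ix_j$, where the $J_{ij}$ are independent uniform signs.

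**Proposition 9** (TWO BLOCKS) *Let $\mu$ be uniform on $\{\pm1\}$ and $\eta(x,y)=(1+\theta xy)/2$ with $0<\theta\le1$. For $n\ge2$, we have $N\ge n$ if and only if $\theta\binom n2\le M_n$.*

It is known that $M_n\sim P_*n^{3/2}$, where $P_*\approx0.7632$ is the Parisi constant (Talagrand, 2006; Carmona and Hu, 2006). The same constant governs extremal cuts of random graphs (Dembo et al., 2017). Hence $N\sim4P_*^2/\theta^2$ as $\theta\to0$.

## 6 Conclusion

Independent features can predict the edges of an exact Erdős–Rényi graph according to a kernel $\eta$ up to order $1/\kappa$ nodes, and no further. The same functional governs the subgaussian behavior of weighted $U$-statistics.

Three questions remain open. We have not proved that Theorem 1 survives (A4) with constants independent of the shape of the kernel. Sparse kernels with unbounded $\eta/p$ are not covered. Finally, the use of Lemma 5 is not constructive, and an efficient version of the coupling in Theorem 3 would be of interest.

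---

# Supplementary Material

Section A recalls three standard facts. Section B proves the general results, in order of logical dependence, and Section C treats the examples.

## A Standard Facts

- **(F1)** If $Z$ is $\sigma$-subgaussian under $P$, then $\|\mathbb E_QZ\|_2^2\le2\sigma^2\,\mathrm{KL}(Q\|P)$ for every $Q$. This follows from the Gibbs variational principle.
- **(F2)** If a real variable $F$ satisfies $\mathbb P\{|F|>u\}\le100\exp(-u^2/s^2)$ for all $u>0$, then $F-\mathbb EF$ is $Cs$-subgaussian.
- **(F3)** The sum of a $\sigma$-subgaussian and a $\sigma'$-subgaussian vector is $(\sigma+\sigma')$-subgaussian, whatever their dependence. This follows from Hölder's inequality.

## B Technical Proofs

### B.1 Proof of Lemma 2

Choose a partition $(I,J)$ of the nodes that is crossed by at least half of the $n\bar d/2$ pairs of $\Gamma$. Fix $S,T$ and let $\mathcal E$ be the event that $X_i\in S$ for all $i\in I$ and $X_j\in T$ for all $j\in J$. By (A1) and (A3), each crossing label has mean $\eta(S,T)$ given $\mathcal E$.

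By (A2), the conditional law of the labels has density at most $1/\mathbb P(\mathcal E)$ with respect to a product of $Ber(p)$ laws. Relative entropy with respect to a product measure is superadditive, so
$$\frac{n\bar d}{4}\,\mathrm{KL}\big(Ber(\eta(S,T))\,\|\,Ber(p)\big)\le\log\frac1{\mathbb P(\mathcal E)}\le n\log\frac1{\mu(S)\mu(T)}.$$
For $x\le Lp$ we have
$$\mathrm{KL}(Ber(x)\|Ber(p))\ge\frac{(x-p)^2}{2\max\{x,p\}}\ge\frac{(x-p)^2}{2Lp}.$$
Taking the supremum over $S,T$ gives $\bar d\kappa\le8L$. $\square$

### B.2 Proof of Lemma 4

Since $H(\mu_S)=\log(1/\mu(S))$, we have $p\kappa\le K$. For the other inequality, put $w=\eta-p$ and $k_0=p\kappa$.

Let $f=d\nu/d\mu$ and $\varphi(s)=\mu\{f>s\}$. Then $\varphi$ is a probability density on $(0,\infty)$, and $\nu=\int\varphi(s)\,\mu_{\{f>s\}}\,ds$. Gibbs' inequality against the density $(1+s)^{-2}$ gives
$$\int\varphi\log\frac1\varphi\le2\int\varphi(s)\log(1+s)\,ds\le2\int f\log(1+f)\,d\mu\le2H(\nu)+2 .$$
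Decomposing $\nu'$ in the same way and using Jensen's inequality and (1), we get
$$w(\nu,\nu')^2\le k_0\big(5+2H(\nu)+2H(\nu')\big).\tag{5}$$
This settles the case $k_0=0$. It also gives (3) with constant $7k_0$ when $H(\nu')>1$.

Suppose now that $H(\nu')\le1$, and set $F(x)=\int w(x,y)\,\nu'(dy)$. Apply (5) with $\nu$ equal to $\mu$ conditioned on $\{F>u\}$ or on $\{F<-u\}$. This yields
$$\mu\{|F|>u\}\le2\exp\big(7/2-u^2/(2k_0)\big).$$
By (F2) and (F1), $|w(\nu,\nu')-w(\mu,\nu')|\le C\sqrt{k_0H(\nu)}$ for every $\nu$. The same bound for the pair $(\nu',\mu)$ reads $|w(\nu',\mu)|\le C\sqrt{k_0H(\nu')}$, because $w(\mu,\mu)=0$. Adding the two bounds and using the symmetry of $w$ proves (3) with constant $Ck_0$. $\square$

### B.3 Proof of Lemma 5

For a finite set $T\subset\mathbb R^m$, let $b(T)=\mathbb E\max_{t\in T}\langle t,\varepsilon\rangle$. Let $g(T)$ be the same quantity for a standard Gaussian vector. We use four published results.

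1. One can write $T\subset T_1+T_2$ with $\sup_{T_1}\|t\|_1\le Cb(T)$ and $g(T_2)\le Cb(T)$ (Bednorz and Latała, 2014).
2. Every $\sigma$-subgaussian $Z$ satisfies $\mathbb E\max_T\langle t,Z\rangle\le C\sigma g(T)$ (Talagrand, 1987).
3. For a law $\tau$ on $T$, let $\mathscr F(Z,\tau)$ be the supremum of $\mathbb E\langle t,Z\rangle$ over all couplings of $Z$ with $t\sim\tau$. It is continuous in $\tau$. If $\tau$ has rational weights, it is the limit of $M^{-1}\mathbb E\max\sum_{l\le M}\langle t_l,Z^{(l)}\rangle$ as $M\to\infty$ along multiples of their common denominator. Here the $Z^{(l)}$ are independent copies of $Z$, and the maximum is over sequences with empirical law $\tau$ (Liu, 2025; van Handel, 2025, Proposition 3.1 and Lemma 4.1).
4. If $Z,Y$ are bounded and $\mathbb EF(Z)\le\mathbb EF(Y)$ for all convex $F$, there is a coupling with $\mathbb E[Y\mid Z]=Z$ (Strassen, 1965).

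Items 1 and 2 give $\mathbb E\max_T\langle t,Z\rangle\le C\sigma b(T)$, in every dimension. The concatenation of independent copies of $Z$ satisfies the same hypotheses as $Z$. Item 3 therefore gives $\mathscr F(Z,\tau)\le\mathscr F(C\sigma\varepsilon,\tau)$ for all $\tau$.

For any real numbers $(m_t)_{t\in T}$,
$$\mathbb E\max_{t\in T}\big(\langle t,Z\rangle+m_t\big)=\sup_\tau\Big\{\mathscr F(Z,\tau)+\int m_t\,\tau(dt)\Big\},$$
and likewise for $C\sigma\varepsilon$. Hence $\mathbb EF(Z)\le\mathbb EF(C\sigma\varepsilon)$ for finite maxima of affine functions, and so for all convex $F$ by monotone convergence. Item 4 concludes the proof. $\square$

### B.4 Proof of Theorem 7

The proof of Theorem 3 needs a version in which the kernel of a pair may depend on all earlier variables. Write $W_{<j}=(W_1,\dots,W_{j-1})$.

**Theorem 10** (PREDICTABLE KERNELS) *Let $W_1,\dots,W_n$ be independent with laws $P_1,\dots,P_n$, and let $\Gamma$ have maximum degree at most $\Delta$. For $jk\in\Gamma$ with $j<k$, let $f_{jk}=f_{jk}(W_{<j};W_j,W_k)$. Suppose that, for each value of $W_{<j}$, the function $f_{jk}$ takes its values in an interval of length $r$ and satisfies*
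$$\Big(\iint f_{jk}\,d\lambda\,d\lambda'\Big)^2\le K'\big(\mathrm{KL}(\lambda\|P_j)+\mathrm{KL}(\lambda'\|P_k)\big)\tag{6}$$
*for all $\lambda,\lambda'$ of finite relative entropy. Then $f=(f_{jk})$ is $\frac12(r+\sqrt{2K'\Delta})$-subgaussian.*

*Proof.* By (6), $f_{jk}$ is centered given $W_{<j}$, so it is bounded by $r$. Fix $t$ and let $P=\bigotimes_k P_k$. Let $Q$ have density proportional to $\exp\langle t,f\rangle$ with respect to $P$. With $M=\mathrm{KL}(Q\|P)<\infty$,
$$\log\mathbb E_P\exp\langle t,f\rangle=\langle t,\mathbb E_Qf\rangle-M .$$

For $j\le k$, let $Q_k^j$ be the conditional law of $W_k$ given $W_{<j}$ under $Q$, and set $d_k^j=\mathbb E_Q\,\mathrm{KL}(Q_k^j\|P_k)$. The chain rule gives $\sum_kd_k^k=M$. For $j<k$, it also shows that $I_{jk}=d_k^{j+1}-d_k^j$ is the conditional mutual information of $W_j$ and $W_k$ given $W_{<j}$ under $Q$. In particular,
$$d_k^j\le d_k^k\qquad\text{and}\qquad\sum_{j<k}I_{jk}\le M.$$

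Write $\mathbb E_Qf=u+v$, where $v_{jk}=\mathbb E_Q\iint f_{jk}\,dQ_j^j\,dQ_k^j$. Pinsker's and Jensen's inequalities give $u_{jk}^2\le r^2I_{jk}/2$. Assumption (6) and Jensen's inequality give $v_{jk}^2\le K'(d_j^j+d_k^k)$. Summing over $\Gamma$,
$$\|u\|_2^2\le r^2M/2,\qquad\|v\|_2^2\le K'\Delta M .$$
Therefore
$$\log\mathbb E_P\exp\langle t,f\rangle\le\|t\|_2\Big(\frac r{\sqrt2}+\sqrt{K'\Delta}\Big)\sqrt M-M\le\frac{(r+\sqrt{2K'\Delta})^2}{8}\|t\|_2^2.\qquad\square$$

The first part of Theorem 7 is the case $W_i=X_i$, $r=1$, $K'=K$.

For the converse, take a partition $(I,J)$ crossed by at least $n\Delta/4$ pairs. Let $Q$ be the product law with factors $\nu$ on $I$ and $\nu'$ on $J$. By (F1),
$$\frac{n\Delta}4\big(\eta(\nu,\nu')-p\big)^2\le2\sigma^2n\big(H(\nu)+H(\nu')\big),$$
so $\sigma^2\ge K\Delta/8$. The bound by the variance follows from considering a single coordinate. $\square$

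### B.5 Proof of Theorem 3

**Step 0: reduction.** We prove the following claim.

*If $a\le\eta\le1-a$, $0<b\le b_0(a)$ and $K\Delta\le b^4$, there are i.i.d. $Ber(p)$ labels with $\mathbb E[e-p\mid X,A]=\theta(A-p)$ for some constant $\theta\in[1-Cb/a,\,1]$.*

To see that this suffices, consider *resampling at rate $u$*: each label is replaced by a fresh $Ber(p)$ variable, independently with probability $u$. This multiplies centered conditional means by $1-u$ and preserves the i.i.d. law.

Resampling $A$ at rate $\zeta/2$ gives a latent graph whose kernel lies in $[a\zeta/2,\,1-a\zeta/2]$ and has no larger $\kappa$. Apply the claim to this graph, with $a\zeta/2$ in place of $a$ and with $b$ so small that $\theta\ge1-\zeta/2$. Lemma 4 permits this when $\Delta\kappa\le c(a,\zeta)$. Composing the two operations gives a factor of at least $1-\zeta$, and a last resampling lowers it to exactly $1-\zeta$.

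To prove the claim, we may assume $\Delta\ge1$. Set
$$\beta=\exp\Big(-\frac{\Delta}{2b^2}\Big),\qquad\rho=\Delta a^{-2\Delta}\beta,\qquad\alpha=\frac a{a+b}.$$
Choose $b_0(a)<1$ so small that, for all $b\le b_0(a)$ and all $\Delta\ge1$,
$$2a^{-\Delta}\exp(-\Delta/b^2)\le\beta\qquad\text{and}\qquad\rho\le b/\Delta^3.\tag{7}$$

For $i<k$, write $A_{ik}=\mathbb I\{U_{ik}\le\eta(X_i,X_k)\}$ with independent uniform variables $U_{ik}$. The variables $W_k=(X_k,(U_{ik})_{i<k})$ are independent, and we call their laws $P_k$. All pairs below belong to $\Gamma$.

**Step 1: posterior laws.** Let $\mathcal G_j$ be generated by the features of the nodes $i<j$ and by all labels of $A$ incident to these nodes. By Bayes' formula, $X_j,\dots,X_n$ are independent given $\mathcal G_j$. The conditional law $\nu_k^j$ of $X_k$ has $\mu$-density proportional to
$$x\mapsto\prod_{i<j:\ ik\in\Gamma}\eta(X_i,x)^{A_{ik}}\big(1-\eta(X_i,x)\big)^{1-A_{ik}}.$$
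This product lies in $[a^\Delta,1]$. Hence the density is at most $a^{-\Delta}$, and $H(\nu_k^j)\le\Delta\log(1/a)$.

For $j<k$, define
$$V_{jk}=\int\eta(X_j,y)\,\nu_k^j(dy)-p,$$
and let $\bar V_{jk}$ be its projection onto $[-b,b]$. Given $(\mathcal G_j,X_j)$, the labels $(A_{jk})_{k>j}$ are independent with means $p+V_{jk}$.

Fix any $\nu'$ with $H(\nu')\le\Delta\log(1/a)$, and let $S=\{x:\int\eta(x,y)\,\nu'(dy)-p>b\}$. If $\mu(S)>0$, then (3) gives
$$b^2\le\frac{b^4}\Delta\Big(\log\frac1{\mu(S)}+\Delta\log\frac1a\Big).$$
The same holds for negative deviations. By (7),
$$\mu\Big\{x:\Big|\int\eta(x,y)\,\nu'(dy)-p\Big|>b\Big\}\le\beta.\tag{8}$$
Call $j$ *bad* if $V_{jk}\ne\bar V_{jk}$ for some $k>j$. By (8) and the bound on the density of $\nu_j^j$,
$$\mathbb P\{j\text{ is bad}\mid\mathcal G_j\}\le\Delta a^{-\Delta}\beta=\rho a^\Delta.\tag{9}$$

**Step 2: a first Bernoulli graph.** Given $W$, draw independent variables
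$$\tilde e_{jk}\sim Ber\big(p+\alpha(A_{jk}-p-\bar V_{jk})\big).$$
The parameters lie in $[0,1]$, because $A_{jk}-p-\bar V_{jk}\in[-p-b,\,1-p+b]$ and $a\le p\le1-a$.

Let $\Pi_j$ be the product $Ber(p)$ law on the pairs $jk$ with $k>j$. Given $(\mathcal G_j,X_j)$, the coordinates of $\tilde e_j=(\tilde e_{jk})_{k>j}$ are independent with means $p+\alpha(V_{jk}-\bar V_{jk})$. Their joint law is thus $\Pi_j$ unless $j$ is bad.

Every atom of $\Pi_j$ has mass at least $a^\Delta$. By (9), the law $Q_j$ of $\tilde e_j$ given $\mathcal G_j$ therefore satisfies $Q_j\le(1+\rho)\Pi_j$. It follows that
$$R_j=\frac{\Pi_j-(1-\rho)Q_j}{\rho}$$
is a $\mathcal G_j$-measurable probability measure. Using fresh randomness for each $j$, let $e_j^0$ equal $\tilde e_j$ with probability $1-\rho$, and draw it from $R_j$ otherwise.

The vectors $e_i^0$, $i<j$, are functions of $\mathcal G_j$-measurable variables and of their own independent randomness. Given $\mathcal G_j$ and these vectors, $e_j^0$ therefore has law $(1-\rho)Q_j+\rho R_j=\Pi_j$. Thus all labels of $e^0$ are i.i.d. $Ber(p)$.

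Let $\theta_0=(1-\rho)\alpha$, and let $r_{jk}$ be the mean of coordinate $k$ under $R_j$. Then
$$\mathbb E[e^0-p\mid W]=\theta_0(A-p)-Z,\qquad Z_{jk}=\theta_0\bar V_{jk}-\rho(r_{jk}-p).\tag{10}$$
Taking expectations in (10) shows that $\mathbb EZ=0$. Moreover $\|Z\|_\infty\le2b$.

**Step 3: $Z$ is $Cb$-subgaussian.** Fix $W_{<j}$. Then $\nu_k^j$ is a function of $W_k$, and $V_{jk}$ is a function of $(W_j,W_k)$. For laws $\lambda,\lambda'$ of these two variables,
$$\iint V_{jk}\,d\lambda\,d\lambda'=\eta(\nu,\nu')-p,$$
where $\nu$ is the law of $X_j$ under $\lambda$ and $\nu'=\int\nu_k^j\,d\lambda'$.

The Markov kernel $W_k\mapsto\nu_k^j$ sends $P_k$ to $\mu$, since a posterior averages to the prior. By data processing, $H(\nu')\le\mathrm{KL}(\lambda'\|P_k)$ and $H(\nu)\le\mathrm{KL}(\lambda\|P_j)$. So $V_{jk}$ satisfies (6) with constant $b^4/\Delta$.

Next consider $D_{jk}=V_{jk}-\bar V_{jk}$. It is bounded by $1$, and by (8) it is nonzero with $P_j\otimes P_k$-probability at most $\beta$. Its mean $m_{jk}=\mathbb E[D_{jk}\mid W_{<j}]$ thus satisfies $|m_{jk}|\le\beta$, and for all $u>0$,
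$$\mathbb P\{|D_{jk}|>u\mid W_{<j}\}\le\beta^{u^2}=\exp\big(-u^2\Delta/(2b^2)\big).$$
By (F2), and by (F1) with $Q=\lambda\otimes\lambda'$, the function $D_{jk}-m_{jk}$ satisfies (6) with constant $Cb^2/\Delta$. Consequently so does
$$f_{jk}=V_{jk}-(D_{jk}-m_{jk})=\bar V_{jk}+m_{jk}.$$
Its values lie in an interval of length $2b$. By Theorem 10, $f$ is $Cb$-subgaussian.

It remains to control $Z'=Z-\theta_0f$, whose coordinates are $-\theta_0m_{jk}-\rho(r_{jk}-p)$. This vector is centered and bounded by $\beta+\rho\le2\rho$.

The variable $m_{jk}$ depends only on the features of neighbors of $k$. The law $R_j$ is determined by $\nu_j^j$ and by the $\nu_l^j$ for the neighbors $l>j$ of $j$. So $Z'_{jk}$ depends only on the $W_i$ with $i$ within distance $2$ of $j$ in $\Gamma$. Each coordinate thus depends on at most $2\Delta^2$ variables, and each variable affects at most $2\Delta^3$ coordinates.

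Changing $W_i$ changes $\langle t,Z'\rangle$ by at most $c_i=4\rho\sum|t_{jk}|$, the sum being over the affected coordinates. By the Cauchy–Schwarz inequality and (7),
$$\sum_ic_i^2\le64\rho^2\Delta^5\|t\|_2^2\le64b^2\|t\|_2^2 .$$
The bounded differences inequality shows that $Z'$ is $4b$-subgaussian. By (F3), $Z$ is $Cb$-subgaussian.

**Step 4: exact cancellation.** By Lemma 5, there are a universal constant $C_1$ and a uniform sign vector $\varepsilon$ with $\mathbb E[\varepsilon\mid W]=Z/(C_1b)$. Here $\varepsilon$ is drawn given $Z$, independently of everything else.

Given $\varepsilon$, draw independent labels $e^1_{jk}\sim Ber(p+a\varepsilon_{jk})$. They are i.i.d. $Ber(p)$, and
$$\mathbb E[e^1-p\mid W]=\frac{a}{C_1b}\,Z.$$
Using one independent coin, let $e=e^1$ with probability $\omega=C_1b/(a+C_1b)$, and $e=e^0$ otherwise. The labels of $e$ are again i.i.d. $Ber(p)$. Since $\omega a/(C_1b)=1-\omega$, the terms in $Z$ cancel by (10):
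$$\mathbb E[e-p\mid W]=(1-\omega)\theta_0\,(A-p).$$
The right-hand side is a function of $A$, and $(1-\omega)\theta_0\ge1-Cb/a$. This proves the claim. $\square$

### B.6 Proof of Theorem 1

*Upper bound.* Let $L=1/\delta$. Lemma 2 gives $N\le1+8L/\kappa$. Moreover $(\eta(S,T)-p)^2\le\max\{\eta(S,T),p\}\le Lp$, so $\kappa\le L$. Hence $N\le9L/\kappa$.

*Lower bound.* Since $N\ge2$, it suffices to prove realizability on $n$ nodes when $n\kappa\le c(\delta)$. Set
$$s=\min\{1,2p/\delta\},\qquad q=p/s\in[\delta/2,1/2],\qquad\Delta=\lceil4ns/\delta\rceil,\qquad\zeta=\delta/2 .$$

Draw $G_s\sim G(n,s)$ independently of $X$. Let $\Gamma$ consist of the edges of $G_s$ whose two endpoints have degree at most $\Delta$ in $G_s$. The probability $\pi=\mathbb P\{ij\in\Gamma\mid ij\in G_s\}$ is the same for all pairs. An edge is discarded only if at least $\Delta$ other edges touch it, so Markov's inequality gives $\pi\ge1-2ns/\Delta\ge1-\delta/2$.

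Let $\theta=\pi(1-\zeta)\ge1-\delta$, and define
$$h=\frac1s\Big(p+\frac{\eta-p}{\theta}\Big).$$
The assumptions on $\eta$ give $0\le p+(\eta-p)/\theta\le\min\{1,2p/\delta\}$. Thus $h$ is a $[0,1]$-valued kernel with mean $q$, and
$$\kappa(\mu,h)=\frac{\kappa}{\theta^2s}\le\frac{4\kappa}s.$$

Given $G_s$, we need i.i.d. $Ber(q)$ labels on $\Gamma$ whose means given $X$ are $q+(1-\zeta)(h(X_i,X_j)-q)$. There are two cases.

- If $\Delta=1$, then $\Gamma$ is a matching, and conditionally independent labels with these means are i.i.d.
- If $\Delta\ge2$, then $\Delta\le8ns/\delta$, so $\Delta\kappa(\mu,h)\le32n\kappa/\delta$. Theorem 3 provides the labels once $c(\delta)$ is small enough.

Give fresh $Ber(q)$ labels to the other edges of $G_s$, and the label $0$ to all pairs outside $G_s$. Given $G_s$, its edges are kept independently with probability $q$, so the resulting graph is $G(n,p)$. Finally,
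$$\mathbb P\{e_{ij}=1\mid X\}=s\big(q+\pi(1-\zeta)(h(X_i,X_j)-q)\big)=\eta(X_i,X_j).\qquad\square$$

### B.7 Proof of Proposition 6

Let $w=\eta-p$ and $u(x)=\int w(x,y)\,\mu(dy)$. Define
$$y_{kj}=2\big(w(X_j,X_k)-u(X_j)\big)\ \text{ if }j<k,\qquad y_{kj}=2u(X_k)\ \text{ if }j>k .$$
Then $(y_{kj}+y_{jk})/2=w(X_j,X_k)$ and $|y_{kj}|\le4\|w\|_\infty$. The vector $(y_{kj})_{j\ne k}$ is a function of $X_1,\dots,X_k$, and it is centered given $X_{<k}$.

Each node $k$ will draw bits $(\xi_{kj})_{j\ne k}$ from $X_1,\dots,X_k$ and private randomness. These bits will be i.i.d. $Ber(p)$ given $X_{<k}$, and will have means $p+y_{kj}$ given $X$. By induction on $k$, all the bits are then i.i.d. We let $e_{jk}$ equal $\xi_{jk}$ or $\xi_{kj}$ according to an independent fair coin, which gives (A2) and (A3). Given $X$, disjoint sets of nodes use disjoint sources of randomness, which gives the stated independence.

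To draw the bits of node $k$, put each $j\ne k$ in a set $J$ independently with probability $2p$. Set $\xi_{kj}=0$ outside $J$, and $\xi_{kj}=(1+\varepsilon_j)/2$ on $J$, with signs $\varepsilon_j$ chosen as follows. Let $\Delta=\lfloor4np\rfloor+1$. By Markov's inequality, $\pi=\mathbb P\{|J|\le\Delta\mid j\in J\}\ge1/2$.

If $|J|>\Delta$, take $\varepsilon$ uniform. Otherwise let $z_j=y_{kj}/(p\pi)$ for $j\in J$, so that
$$\|z\|_2\le8\sqrt\Delta\,\|w\|_\infty/p\le1/4.$$
Consider the Riesz product (cf. Salem and Zygmund, 1947)
$$\phi_z(\varepsilon)=\frac14\,\mathrm{Im}\prod_{j\in J}(1+4\,\mathrm i\,z_j\varepsilon_j).$$
It satisfies $|\phi_z|\le\frac14\exp(8\|z\|_2^2)<\frac12$. Under the uniform law, $\phi_z$ has mean $0$ and $\varepsilon_j\phi_z$ has mean $z_j$.

Draw $\varepsilon$ with density $1+\phi_z-\mathbb E[\phi_z\mid X_{<k},J]$ with respect to the uniform law. This density is positive and averages to $1$ over $X_k$, so the bits are i.i.d. $Ber(p)$ given $X_{<k}$. Since $z$ is centered given $(X_{<k},J)$, the sign $\varepsilon_j$ has mean $z_j$ given $(X,J)$. Hence $\mathbb E[\xi_{kj}\mid X]=p(1+\pi z_j)=p+y_{kj}$. $\square$

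## C Proofs for the Examples

### C.1 Proof of Proposition 8

Let $w(x,y)=\mathrm{sign}\langle x,y\rangle$. We must show that the supremum of $w(S,T)^2/(1+\log\frac1{\mu(S)\mu(T)})$ is of order $d^{-1/2}$. In this proof $\mathrm e=\exp(1)$.

*Upper bound.* By the Funk–Hecke formula, $w$ acts on the spherical harmonics of degree $l$ as a scalar $\lambda_l$, with $\lambda_0=0$. If $n_l$ is the dimension of that space, then $n_l\lambda_l^2\le\|w\|_2^2=1$. The sequence $n_l$ is nondecreasing. For $l\le d$ we have $n_l\ge\binom dl\ge(d/l)^l$, because multilinear monomials are harmonic.

Let $f=\mathbb I_S/\mu(S)$ and $g=\mathbb I_T/\mu(T)$ have harmonic components $f_l$ and $g_l$. Set
$$m=\Big\lceil1+\log\frac1{\mu(S)\mu(T)}\Big\rceil,\qquad\gamma=\frac{\mathrm e\,m}{\sqrt d}.$$
Hypercontractivity of the Poisson semigroup (Beckner, 1992) states that $\sum_lr^l\|f_l\|_2^2\le\|f\|_{1+r}^2$ for $0<r\le1$. Here $\|f\|_{1+r}\le\mu(S)^{-r}$, and likewise for $g$. Taking $r=l/m$ gives
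$$\|f_l\|_2\|g_l\|_2\le(\mathrm e\,m/l)^l\qquad\text{for }1\le l\le m.$$

If $\gamma\le1/2$, then $m\le d$. Using $\|f\|_2\|g\|_2\le\mathrm e^{m/2}$ for the degrees above $m$, we get
$$|w(S,T)|\le\sum_{l=1}^m\Big(\frac ld\Big)^{l/2}\Big(\frac{\mathrm e\,m}l\Big)^l+\Big(\frac md\Big)^{m/2}\mathrm e^{m/2}\le\sum_{l\ge1}\gamma^l+\gamma^m\le3\gamma .$$
The same bound is trivial if $\gamma>1/2$. Hence $w(S,T)^2\le|w(S,T)|\le3\mathrm e\,m/\sqrt d$, as required.

*Lower bound.* The supremum is positive for each $d$, so we may assume $d\ge33$. Let $t=(2/(d-1))^{1/4}\le1/2$ and $S=T=\{x:x_1\ge t\}$.

Given the first coordinates of two independent points of $S$, we have $\langle x,y\rangle=x_1y_1+vU$, where $v\in[0,1]$ is fixed and $U$ is symmetric with variance $1/(d-1)$. By Chebyshev's inequality, $\mathbb P\{U\le-t^2\}\le1/4$. Thus $w(S,S)\ge1/2$.

The density of $x_1$ at $s$ is at least $\frac12(1-s^2)^{(d-3)/2}$. Integrating over $[t,3t/2]$ gives $\mu(S)\ge\exp(-C\sqrt d)$, which proves the lower bound.

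*Consequences.* Item 1 follows from Theorem 1 with $\delta=0.05$. The first half of item 2 follows from Theorem 3.

Conversely, suppose that (2) holds for all convex $F$. Strassen's theorem gives a coupling with $\mathbb E[e-p\mid A]=(1-\zeta)(A-p)$. Drawing $e$ given $A$, independently of $X$, realizes the kernel with $\theta=1-\zeta\ge1/2$ on $n$ nodes. The upper bound of Theorem 1 then forces $n\le C\sqrt d$. $\square$

### C.2 Proof of Proposition 9

In any realization, the variables $J_{ij}=2e_{ij}-1$ are independent uniform signs. Hence $\theta\binom n2=\mathbb E\sum_{i<j}J_{ij}X_iX_j\le M_n$.

Conversely, draw $J$ and choose $X$ uniformly among the maximizers of $\sum_{i<j}J_{ij}x_ix_j$. We use the gauge symmetry of spin glasses: for each $s\in\{\pm1\}^n$, the map $(J_{ij},X_i)\mapsto(J_{ij}s_is_j,\,X_is_i)$ preserves the joint law. It also fixes every product $J_{ij}X_iX_j$. So $X$ is uniform on $\{\pm1\}^n$ and independent of these products.

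By permutation symmetry, each product has mean $M_n/\binom n2$. Therefore $\mathbb E[J_{ij}\mid X]=X_iX_jM_n/\binom n2$, which realizes $\theta=M_n/\binom n2$. Resampling gives every smaller value of $\theta$. $\square$
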